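# THE OPTIMAL SHIFT FOR PHASE RETRIEVAL OF RANDOM REAL IMAGES FROM THREE STRUCTURED ILLUMINATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Lou, Ng and Zeng observed that phase retrieval from three structured illuminations improves markedly when the integer modulation shift is replaced by $(1/2,1/2)$. We ask which real shift is best. We answer the question for real images with $N$ pixels and comparable side lengths, whose pixels are independent, centered and subgaussian, with bounded densities and comparable variances. With probability tending to one, the global condition number is at least of order $N$ for every integer shift, and equals $N^{1/4+o(1)}$ for $(1/2,1/2)$. The optimum over all real shifts is $N^{1/5+o(1)}$, and it is attained by an explicit half-integer shift built from $\sqrt[3]{2}$. For both half-integer shifts, a parameter-free spectral algorithm amplifies sufficiently weak Gaussian noise by a factor of only $N^{o(1)}$. The results cover square images and allow a polynomially small random fraction of the frequencies to be missing.

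**Key words.** Phase Retrieval; Structured Illumination; Condition Number; Partial Magnitudes; Diophantine Approximation

**AMS subject classifications.** 65F35, 65T50, 60B20, 94A12

## 1. Introduction.

A far-field detector records the modulus of the Fourier transform of an object and loses its phase. One way to compensate is to repeat the experiment under several light fields. Let $u$ be a real image on $\Omega=\{0,\dots,n_1-1\}\times\{0,\dots,n_2-1\}$, and let $N=n_1n_2$. For $x\in\mathbb R^2$ put

$$\chi_x(t)=\exp\big(2\pi\mathbf i(x_1t_1/n_1+x_2t_2/n_2)\big),\qquad U(x)=N^{-1/2}\sum_{t\in\Omega}u(t)\overline{\chi_x(t)}.$$

The transform of another image $w$ is denoted by $W$. Given a *shift* $s\in\mathbb R^2$, the fields $1$, $1+\chi_s$ and $1-\mathbf i\chi_s$ produce the data

$$M_s(u)=\big(|U(k)|,\ |U(k)+U(k-s)|,\ |U(k)-\mathbf iU(k-s)|\big)_{k\in\Omega_0},\tag{1.1}$$

where $\Omega_0\subset\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ is the set of observed frequencies.

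Candès *et al.* [7] introduced (1.1) with integer $s$ and proved uniqueness under coprimality and non-vanishing conditions. Chang, Lou, Ng and Zeng [9] proposed $s=(1/2,1/2)$ for real nonnegative images; see also the follow-up [8]. In their experiments, three patterns with this shift gave 68 dB on average, against 29 dB for seven patterns with integer shifts. They left the role of this choice for future study. Beinert [5] proved uniqueness for real shifts in one dimension with oversampled data.

Other work enlarges or changes the family of fields. Polarization methods propagate relative phases over an expander graph, which takes $O(\log N)$ fields [1, 2]. Yismaw *et al.* [15] choose pairs of integer shifts to minimize the length of the propagation paths. With $O(\log N)$ independent random masks, convex programming is exact [10] and stable [6], and Jaganathan *et al.* [11] obtain stability for specially designed deterministic masks. We know of no stability estimate for (1.1) with a non-integer shift, and of no attempt to optimize over such shifts.

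In this paper we ask: *which real shift makes (1.1) best conditioned?* We measure the worst-case and the average effect of noise by

$$\kappa_s=\sup_{w\in\mathbb R^\Omega\setminus\{\pm u\}}\frac{\min_\pm\|w\pm u\|}{\|M_s(w)-M_s(u)\|},\qquad \nu_s=\frac1N\operatorname{tr}(J^TJ)^{-1}.$$

Here the norms are Euclidean, $J$ is the Jacobian of $M_s$ at $u$, and the value $\infty$ is allowed. Under white Gaussian noise of variance $\sigma^2$, the Cramér–Rao bound per pixel is $\sigma^2\nu_s$. For the zero-mean random images of Section 2, the following holds with probability tending to one.

| Shift | $\kappa_s$ | $\nu_s$ |
|---|---|---|
| every $s\in\mathbb Z^2$ | $\ge cN$ | $\ge cN$ |
| $(1/2,1/2)$ | $N^{1/4+o(1)}$ | $N^{o(1)}$ |
| $s^*=(\lfloor 2^{1/3}n_1\rfloor+\frac12,\ \lfloor 2^{2/3}n_2\rfloor+\frac12)$ | $N^{1/5+o(1)}$ | $N^{o(1)}$ |
| every $s\in\mathbb R^2$ | $\ge cN^{1/5}$ | $\ge c$ |

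The exponents come from cyclic translations of the image. A translation by $\xi$ changes the fields by $|1-\chi_s(\xi)|$, except at the pixels that wrap around the border. An integer shift does not notice the wrapping, whereas a half-integer shift produces a change of sign. Our main theorem shows that no other perturbation is substantially harder to detect.

Section 2 states the main results and proves the lower bounds. Section 3 derives a linear model and deduces the upper bounds from an inequality that is proved in the Appendix. Section 4 gives the algorithm, and Section 5 concludes.

## 2. Theoretical analysis.

We make the following assumptions throughout, with fixed $c_0,\gamma>0$.

* The sides satisfy $n\le n_1,n_2\le2n$.
* The image is $u(t)=f(t)g(t)$, where $f$ is deterministic and $c_0\le f\le1$. The $g(t)$ are independent copies of a fixed real, centered, subgaussian variable with bounded density.
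* Each frequency is deleted with probability $p\le N^{-\gamma}$, independently of the others and of $u$. Complete data correspond to $p=0$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $n_1,n_2,f,p$ and the prescribed shift. Constants $c,C$ depend only on the fixed parameters, and $n$ is always large. We write $L=\log N$, and $|\xi|$ is the maximum norm of $\xi\in\mathbb R^2$. The decisive quantity is

$$\mu(s)=\min_{\xi\in\mathbb Z^2\setminus\{0\}}\Big(\frac{|\xi|}{n}+|1-\chi_s(\xi)|^2\Big).$$

Two of the points of $\{0,\dots,q\}^2$ have values of $\chi_s$ within $2\pi q^{-2}$ of each other. Taking their difference, with $q=\lfloor n^{1/5}\rfloor$, gives

$$n^{-1}\le\mu(s)\le Cn^{-4/5}.\tag{2.1}$$

Let $\Lambda$ be the group $\mathbb Z^2\cup(\mathbb Z+\frac12)^2$ modulo $n_1\mathbb Z\times n_2\mathbb Z$, and let $\Pi_\xi$ denote cyclic translation on $\Omega$. W.h.p. every row and column of $u$ has squared norm at most $Cn$, and

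$$\max_\Lambda|U|\le L,\qquad \|U\|_{\Omega_0}^2\ge\tfrac12\|u\|^2\ge cN,\qquad \|\Pi_\xi u\pm u\|^2\ge cN\ \text{ whenever }\Pi_\xi\ne I.\tag{2.2}$$

For the last bound, choose at least $N/3$ disjoint pairs $\{t,t-\xi\}$. They contribute independently, each at least $c$ with probability at least $1/2$, so Hoeffding's inequality and a union bound apply. The other bounds follow from subgaussian tails and the inequalities of Bernstein and Markov. We work on this event from now on.

THEOREM 2.1. *Under the above assumptions, w.h.p. the following hold simultaneously.*

*(a) For every $s\in\mathbb R^2$, $\kappa_s\ge c\mu(s)^{-1/2}$. In particular, $\kappa_s\ge cN^{1/5}$.*

*(b) For every $s\in\mathbb Z^2$, $\kappa_s\ge cN$ and $\nu_s\ge cN$. For fixed $l$, the combined data of any $l$ integer shifts have condition number at least $c_lN^{1/l}$.*

*Proof.* Let $m$ be one of the three fields. The images $mu$ and $\Pi_\xi(mu)$ have the same DFT magnitudes. Hence the corresponding data of $u$ and $\Pi_\xi u$ differ by at most $\|(m-\Pi_\xi m)\Pi_\xi u\|$. The factor $|m-\Pi_\xi m|$ is at most $|1-\chi_s(\xi)|$ outside $|\xi|$ rows and $|\xi|$ columns, and at most 2 on them. Thus

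$$\|M_s(\Pi_\xi u)-M_s(u)\|^2\le CN\big(|\xi|/n+|1-\chi_s(\xi)|^2\big).$$

By (2.1) the minimizing $\xi$ has $|\xi|<n$, so (2.2) gives (a).

For integer shifts the fields are periodic, and the term $|\xi|/n$ disappears. The pigeonhole principle on the $l$-torus gives a nonzero $\xi\in\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ with $|1-\chi_s(\xi)|\le C_lN^{-1/l}$ for all $l$ shifts. This proves the bounds on the condition numbers.

For a single shift, some arc of length $10\pi/N$ contains five of the $N$ values $\chi_s(\xi)$, counted with multiplicity. At most three elements have order two, so we can find $\xi$ with $2\xi\ne0$ and $|1-\chi_s(\xi)|\le C/N$. Put $v=(\Pi_\xi-\Pi_{-\xi})u$; such tangent directions also appear in [4]. By (2.2), $\|v\|^2\ge cN$. Up to an error of norm $C\|u\|/N$, the DFT of $mv$ equals that of $mu$ times a purely imaginary function, and this does not change magnitudes to first order. Hence $\|Jv\|\le C\|v\|/N$, and $\nu_s\ge cN$. □

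Call $s\in(\mathbb Z+\frac12)^2$ *admissible* if its order in $\Lambda$ is at least $n^{1/4}$. For such shifts Theorem 2.1(a) is sharp up to a factor $N^\varepsilon$.

THEOREM 2.2. *Under the same assumptions, let $s$ be a deterministic admissible shift and fix $\varepsilon\in(0,1)$. Then w.h.p.*

$$\kappa_s\le N^\varepsilon\mu(s)^{-1/2},\qquad \nu_s\le N^\varepsilon.$$

The proof is given in Section 3 and the Appendix.

COROLLARY 2.3. *The statements in the table of Section 1 hold w.h.p. Moreover, w.h.p. $\kappa_s\ge cN^{1/4}$ for all $|s|\le\sqrt n$. Thus $(1/2,1/2)$ has the optimal exponent among these shifts, and $s^*$ has the optimal exponent among all real shifts.*

*Proof.* If $|s|\le\sqrt n$, the choice $\xi=(1,0)$ gives $\mu(s)\le C/n$. The shift $(1/2,1/2)$ has order at least $2n$.

For $\xi\ne0$, subtract the nearest integer from $2^{1/3}\xi_1+2^{2/3}\xi_2$. The result is a nonzero algebraic integer whose other two conjugates are $O(|\xi|)$, so its modulus is at least $c|\xi|^{-2}$. Since $|s_j^*/n_j-2^{j/3}|\le1/n$,

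$$|1-\chi_{s^*}(\xi)|\ge c|\xi|^{-2}\qquad\text{for }0<|\xi|\le n^{1/4}.$$

Taking $\xi=(q,0)$ shows that $s^*$ is admissible. Treating $|\xi|\le n^{1/5}$ and $|\xi|>n^{1/5}$ separately gives $\mu(s^*)\ge cn^{-4/5}$. Now apply Theorems 2.1 and 2.2. The bound $\nu_s\ge c$ follows from $\|J\|\le3$. □

REMARK 2.1. In our model, the three patterns with $s=(1/2,1/2)$ have an asymptotically smaller condition number than the seven patterns of *any* three integer shifts. This agrees with the comparison in [9, Section 5.1]. Likewise, the three patterns with $s^*$ outperform the nine patterns of any four integer shifts. The uniqueness theorem of [9] assumes coprime sides, while the images displayed there are square. Theorem 2.2 needs no coprimality.

REMARK 2.2. The model also describes an arbitrary fixed image $c_0\le f\le1$ placed behind one known random screen $g$, a device suggested in [7]. If $1/2\le|g|\le1$, then every $f'\ge0$ satisfies $\|f'-f\|\le2\kappa_s\|M_s(f'g)-M_s(fg)\|$.

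## 3. A linear model.

From now on $s$ is admissible, $\mu=\mu(s)$, $\eta=\min(\gamma,\varepsilon/40)$ and $\delta=N^{-\eta}$.

**3.1. Linear equations from the magnitudes.** The value $|U(k-s)|$ is not measured, and one triple in (1.1) does not determine $U(k-s)$ from $U(k)$. For example, if $U(k)=1$, the values $1$ and $-1-2\mathbf i$ give the same triple. The propagation argument in [9] passes over this ambiguity. We resolve it by pairing $k$ with $k'=2s-k$.

For a data vector $b=(b_0,b_1,b_2)$ put

$$d_j=b_j^2-b_0^2,\qquad S=b_1^2+b_2^2,\qquad P=(d_1^2+d_2^2)/2.$$

Suppose $b=M_s(w)$ with $w$ real, and let $y=|W(k-s)|^2$ and $\zeta=\overline{W(k)}W(k-s)$. At the frequency $k$,

$$d_1+\mathbf id_2=(1+\mathbf i)y+2\zeta,\qquad |\zeta|^2=b_0^2y.$$

Eliminating $\zeta$ gives $y^2-S(k)y+P(k)=0$. Since $W(k'-s)=\overline{W(k-s)}$, the same $y$ solves the equation at $k'$. Therefore $(S(k)-S(k'))y=P(k)-P(k')$.

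For arbitrary $b$, and for each $k$ with $k,k'\in\Omega_0$, define

$$\begin{aligned}\alpha_k&=2b_0(k)^2\,(S(k)-S(k')),\\ \beta_k&=(d_1(k)+\mathbf id_2(k))(S(k)-S(k'))-(1+\mathbf i)(P(k)-P(k')),\\ (\mathscr L_bw)(k)&=\alpha_kW(k-s)-\beta_kW(k).\end{aligned}\tag{3.1}$$

For exact data $\beta_k=2(S(k)-S(k'))\zeta$, so $\mathscr L_{M_s(w)}w=0$ for every real $w$. The idea of turning interference data and a support constraint into a linear system comes from vectorial phase retrieval [12].

We regard $\mathscr L_b$ as a real matrix and write $\mathscr L=\mathscr L_{M_s(u)}$. Every real $w$ satisfies

$$\|\mathscr Lw\|\le CL^5\|M_s(w)-M_s(u)\|.\tag{3.2}$$

Indeed, let $e_k$ be the distance between the six data of $w$ and those of $u$ at $k,k'$. Then $|W(k)|+|W(k-s)|\le C(L+e_k)$, and $\alpha_k,\beta_k$ are quartic polynomials in the six data. If $e_k\le1$, subtracting $(\mathscr L_{M_s(w)}w)(k)=0$ gives $|(\mathscr Lw)(k)|\le CL^4e_k$. If $e_k>1$, the direct bound $CL^4(L+e_k)$ suffices.

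**3.2. The main inequality.** The dual group of $\Lambda$ is $G=\mathbb Z^2/\langle(n_1,n_2),(n_1,-n_2)\rangle$. It is the disjoint union of $\Omega$ and $\Omega+(n_1,0)$, which lift to the two colors of a checkerboard. For $W:\Lambda\to\mathbb C$ put

$$\check W(t)=\frac1{2\sqrt N}\sum_{x\in\Lambda}W(x)\chi_x(t),\qquad t\in G.$$

Then $\|W\|^2=2\|\check W\|^2$, and $\check U$ is $u$ extended by zero. Let $\mathscr B$ be the space of all $W$ such that $\check W$ is supported in $\Omega$.

For $\xi\in G$, let $|\xi|$ be the least norm of a representative. For $\phi(x)=\sum_{\xi\in G}a_\xi\overline{\chi_x(\xi)}$ define

$$\nabla_v\phi=\phi(\cdot+v)-\phi,\qquad E(\phi)=2N\sum_{\xi}\frac{|\xi|}n|a_\xi|^2.$$

The vectors $e_\pm=(1/2,\pm1/2)$ generate $\Lambda$. We call $\pm e_\pm$ the *grid steps* and write $\|\nabla\phi\|^2=\sum_\pm\|\nabla_{e_\pm}\phi\|^2$. Parseval's identity gives

$$\|\nabla\phi\|^2\le CE(\phi),\qquad \mu\|\phi-a_0\|^2\le E(\phi)+\|\nabla_s\phi\|^2.\tag{3.3}$$

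The equations (3.1) are weak or absent at some points. Let $Z_0\subset\Lambda$ consist of

* all $x$ with $|U(x)|<\delta$;
* all half-integer $x$ for which one of $s\pm x$ is missing from $\Omega_0$;
* all half-integer $x$ with $|S(s+x)-S(s-x)|<\delta$, where $S$ is computed from $u$.

Put

$$\mathscr R(W)^2=\sum_{x,\,x+s\notin Z_0}\Big|\frac{W(x+s)}{U(x+s)}-\frac{W(x)}{U(x)}\Big|^2.$$

For the pair $\{k-s,k\}$ with $k$ integer, the difference in this sum has modulus $|(\mathscr Lw)(k)|/|\alpha_kU(k-s)|$, and the denominator is at least $2\delta^4$. The remaining pairs are the negatives of these, and $Z_0=-Z_0$. Hence, for real $w$,

$$\mathscr R(W)\le\delta^{-4}\|\mathscr Lw\|.\tag{3.4}$$

THEOREM 3.1. *W.h.p. there is a linear map $W\mapsto\phi$ from $\mathscr B$ to $\mathbb C^\Lambda$ such that*

$$\|W-\phi U\|^2+E(\phi)+\|\nabla_s\phi\|^2\le L^C\mathscr R(W)^2+N^{-10}\|W\|^2.\tag{3.5}$$

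The right side of (3.5) compares $W/U$ only along the orbits of $s$, and these are cut at every point of $Z_0$. The support constraint reconnects the pieces. The proof is in the Appendix.

**3.3. Proof of Theorem 2.2.** Let $0=\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\mathscr L^T\mathscr L$. If $w\perp u$, then $W\perp U$, and

$$\|W\|\le\|W-a_0U\|\le\|W-\phi U\|+L\|\phi-a_0\|.$$

Apply (3.3)–(3.5). Since $\mu\ge1/n$, the last term of (3.5) can be absorbed, and we obtain $\lambda_2\ge\delta^9\mu$.

Next let $j\ge1$ with $8j^2\le N$. Requiring $a_\xi=0$ for all $|\xi|<j$ imposes fewer than $8j^2$ real linear conditions on $w$. Under these conditions $\|\phi\|^2\le(n/j)E(\phi)$. The bound $\|W\|\le\|W-\phi U\|+L\|\phi\|$ and the min–max principle then give $\lambda_{8j^2}\ge\delta^9j/n$. Consequently $\lambda_i\ge c\delta^9\sqrt i/n$ for all $i\ge2$. The restriction $T$ of $\mathscr L$ to $u^\perp$ is therefore injective, and its pseudoinverse satisfies

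$$\|T^\dagger\|\le\Gamma:=\delta^{-5}\mu^{-1/2},\qquad \|T^\dagger\|_F^2=\sum_{i\ge2}\lambda_i^{-1}\le\delta^{-10}N.\tag{3.6}$$

Write an arbitrary real image as $w=au+z$ with $z\perp u$, and let $e=\|M_s(w)-M_s(u)\|$. By (3.2), $\|z\|\le CL^5\Gamma e$. The first pattern gives $\big||a|-1\big|\,\|U\|_{\Omega_0}\le e+\|z\|$. With (2.2), this yields $\kappa_s\le\delta^{-6}\mu^{-1/2}$.

Differentiating (3.2) at $u$ gives $\|\mathscr Lv\|\le CL^5\|Jv\|$ for all $v$. So the $i$th smallest eigenvalue of $J^TJ$ is at least $cL^{-10}\lambda_i$. The smallest is at least $\kappa_s^{-2}$, by the definition of $\kappa_s$. Hence

$$N\nu_s\le\kappa_s^2+CL^{10}\delta^{-10}N\le N^{1+\varepsilon}.\qquad□$$

## 4. Numerical algorithm.

The model (3.1) leads to a polynomial-time method that needs no initial guess and no tuning.

**Algorithm 1** Spectral reconstruction

1. Form $\mathscr L_b$ from the data by (3.1).
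2. Compute a real unit vector $w$ that minimizes $\|\mathscr L_bw\|$.
3. Output $\hat u=(\|b_0\|/\|W\|_{\Omega_0})\,w$.

THEOREM 4.1. *In the setting of Theorem 2.2, let $b=M_s(u)+e$, where $e$ is independent white Gaussian noise with standard deviation $0\le\sigma\le\mu(s)$. Then w.h.p.*

$$N^{-1/2}\min_\pm\|\hat u\pm u\|\le N^\varepsilon\sigma.$$

The permitted noise level is of order $N^{-1/2}$ for $(1/2,1/2)$ and $N^{-2/5}$ for $s^*$.

*Proof.* W.h.p. $\|e\|_\infty\le L\sigma$. Then $\Delta=\mathscr L_b-\mathscr L$ has norm at most $CL^4\sigma$, and $\Gamma\|\Delta\|\to0$ by (2.1). The restriction $\tilde T$ of $\mathscr L_b$ to $u^\perp$ has singular values at least $1/(2\Gamma)$. Testing with $u$ shows that the least eigenvalue $\lambda$ of $\mathscr L_b^T\mathscr L_b$ is at most $\|\Delta\|^2$. So $w$ is a multiple of $u+z$ for some $z\perp u$. Projecting the eigenvalue equation onto $u^\perp$ gives

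$$z=-(\tilde T^T\tilde T-\lambda)^{-1}\tilde T^T\Delta u.$$

The matrix $(\tilde T^T\tilde T-\lambda)^{-1}\tilde T^T$ is within $C\lambda\Gamma^3$ of $\tilde T^\dagger$, and

$$\tilde T^\dagger-T^\dagger=-\tilde T^\dagger(\tilde T-T)T^\dagger+(\tilde T^T\tilde T)^{-1}(\tilde T-T)^T(I-TT^\dagger).$$

Using $\sigma\le\mu$, we get

$$\|z+T^\dagger\Delta u\|\le C\Gamma^2\|\Delta\|^2\|u\|\le\delta^{-11}\sigma\sqrt N.$$

Taylor expansion of (3.1) gives $\Delta u=Be+e'$, where $B$ does not depend on $e$, $\|B\|\le CL^4$ and $\|e'\|\le CL^5\sigma^2\sqrt N$. By (3.6), the mean of $\|T^\dagger Be\|^2$ over the noise is at most $CL^8\delta^{-10}\sigma^2N$. Markov's inequality now gives $\|z\|\le\delta^{-12}\sigma\sqrt N=o(\|u\|)$ w.h.p. Finally, $\hat u=\pm a(u+z)$ with $|a-1|\le C(\|e\|+\|z\|)/\|u\|$, by (2.2). □

## 5. Conclusion.

For the random real images considered here, the shift $(1/2,1/2)$ lowers the exponent of the condition number from at least 1 to $1/4$. A Diophantine half-integer shift lowers it to $1/5$, and no real shift does better. With either shift, weak Gaussian noise is amplified only by a subpolynomial factor.

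The results are asymptotic, the constants in the proofs are large, and we report no experiments. The proofs do not cover nonnegative images without a screen, or the loss of a fixed fraction of the frequencies. Both cases occur in the experiments of [9] and deserve further study.

## Appendix: Proof of Theorem 3.1.

The first lemma shows that a multiplier which varies slowly along $s$ must push part of the image out of $\Omega$.

LEMMA A.1. *W.h.p. every $\phi:\Lambda\to\mathbb C$ satisfies*

$$E(\phi)\le C\operatorname{dist}(\phi U,\mathscr B)^2+CL^{14}\|\nabla_s\phi\|^2.$$

*Proof.* Let $n_\xi=|(\Omega+\xi)\setminus\Omega|$, computed in $G$. Choose a representative of $\xi$ for which $p_j=|\xi_j|/n_j$ satisfy $p_1+p_2\le1$. A pixel leaves $\Omega$ precisely when exactly one of its coordinates leaves its range. Hence

$$n_\xi=N(p_1+p_2-2p_1p_2)\ge N(p_1+p_2)/2\ge n|\xi|/2.$$

Let $\Xi=\{\xi\ne0:|1-\chi_s(\xi)|\le L^{-6}\}$. The character $\chi_s$ takes each of its values equally often and has order at least $n^{1/4}$, so $|\Xi|\le CNL^{-6}$. At most $8j$ elements of $G$ have $|\xi|=j$. Therefore

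$$\tau:=\sum_{\xi\in\Xi}n_\xi^{-1}\le C|\Xi|^{1/2}/n\le CL^{-3}.$$

Consider the matrix $X_{y,\xi}=n_\xi^{-1/2}u(y-\xi)$, with $y\in G\setminus\Omega$ and $\xi\in\Xi$. Each diagonal entry of $X^TX$ is an average of at least $n/2$ independent squared pixels, so w.h.p. all of them exceed $c$. The off-diagonal part is $\sum_{t\ne t'}g(t)g(t')A_{t,t'}$, where $t,t'\in\Omega$ and

$$0\le A_{t,t'}(\xi,\xi')\le(n_\xi n_{\xi'})^{-1/2}\,\mathbf 1[t+\xi=t'+\xi'\notin\Omega].$$

We use decoupling and the iterated noncommutative Khintchine inequality [3, Theorems 2.1 and 2.4]. They bound the expected norm of this sum by $CL$ times the largest norm of four matrices. These are obtained from the array $A$ by using $\xi$ as a row index, $\xi'$ as a column index, and each of $t,t'$ as either.

* If $\xi$ is the only row index, the rows have disjoint supports and squared norms at most $\tau$. The case in which $\xi'$ is the only column index is symmetric.
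* If the row index is $(\xi,t)$ or $(\xi,t')$, the matrix is block diagonal according to the value of $\xi+t$ or $\xi-t'$, respectively. Each block has Frobenius norm at most $\tau$.

The expected norm is thus at most $CL\sqrt\tau\to0$, and $X^TX\succeq cI$ w.h.p.

Write $\phi=a_0+\phi_1+\phi_2$, where $\phi_1$ collects the frequencies in $\Xi$. Then

$$\operatorname{dist}(\phi_1U,\mathscr B)^2=2\sum_{y\notin\Omega}\Big|\sum_{\xi\in\Xi}a_\xi u(y-\xi)\Big|^2\ge c\sum_{\xi\in\Xi}n_\xi|a_\xi|^2\ge cE(\phi_1).$$

The lemma follows because $a_0U\in\mathscr B$, $\|\phi_2\|\le L^6\|\nabla_s\phi\|$, $E(\phi_2)\le2\|\phi_2\|^2$ and $|U|\le L$. □

The second lemma is a deterministic uncertainty principle. An *$r$-segment* is a set $\{x+js:0\le j\le r\}\subset\Lambda$.

LEMMA A.2. *Fix $K$ and $B$, and let $r$ be an integer with $L\le r\le L^B$. There is a convolution operator $Q$ on $\Lambda$, whose kernel is supported within $r^8$ grid steps of the origin, such that*

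$$\|Q\|\le1,\qquad \|QW\|\le e^{-L^2/8}\|W\|\quad(W\in\mathscr B),\qquad \|Qh\|\ge r^{-K-10}\|h\|$$

*for every $h$ supported on $K$ $r$-segments. Every such $h$ also satisfies $\|\check h\|_\Omega\ge\frac12r^{-K-10}\|h\|$.*

*Proof.* Put $\theta_j(t)=(t_j+\frac12)/n_j$ and $\Psi=\sin(\pi\theta_1)\sin(\pi\theta_2)$. This function on $G$ is positive on $\Omega$ and is a linear combination of the four characters $\chi_{\pm e_\pm}$. Let $q(t)$ be the probability that a binomial variable with $r^8$ trials and success probability $(1+\Psi(t))/2$ is at most $r^8(\frac12-\frac14r^{-3})$. Then $q$ is a polynomial in $\Psi$ of degree at most $r^8$. By Hoeffding's inequality, $q\le e^{-r^2/8}$ on $\Omega$, and $q\ge1/2$ where $\Psi\le-r^{-3}$. Let $Q$ multiply $\check W$ by $q$. The support property and the first two bounds follow.

Now let $\|h\|=1$ and $H(t)=\sum_xh(x)\chi_x(t)$. It suffices to find $t$ with

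$$\Psi(t)\le-r^{-3},\qquad |H(t)|\ge r^{-K-1}.\tag{A.1}$$

Indeed, $Qh$ then has $\ell^1$ norm at least $r^{-K-1}/2$, and it is supported on at most $Cr^{17}$ points.

By the pigeonhole principle there is $v\in\mathbb Z^2\setminus\{0\}$ with $|v|\le n^{3/4}$ and $|1-\chi_s(v)|\le Cn^{-3/2}$. Put $\omega=(v_1/n_1,v_2/n_2)$, and represent $G$ by the points with $\theta(t)\in(0,2)\times(0,1)$. Call $t$ exceptional if the line $\theta(t)+\mathbb R\omega$ passes within Euclidean distance $\rho$ of $\mathbb Z^2\cap[-1,3]^2$. There are at most $C(\rho+1/n)N$ exceptional points. We have $\sum_G|H|^2=2N$ and $|H|^2\le K(r+1)$. So for $\rho=c/r$ with $c$ small, some nonexceptional $t_0$ has $|H(t_0)|^2\ge1/2$.

The line through $\theta(t_0)$ crosses a lattice square on which $\Psi<0$: either the square containing $\theta(t_0)$ or one that shares a side with it. The endpoints of this chord lie on different sides, at distance at least $\rho$ from the corners. Hence its midpoint is at least $\rho/2$ from every side. The midpoint is also within distance 3 of $\theta(t_0)$.

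Multiply $v$ by an integer of modulus at most $n$, so that $\omega$ points toward the midpoint and has length between $\rho/(8K)$ and $\rho/(4K)$. Now $|1-\chi_s(v)|\le Cn^{-1/2}$. For some integer $0\le a\le Cr$, the points $\theta(t_0+jv)$ with $a<j\le a+K$ lie within $\rho/4$ of the midpoint. At these points $\Psi\le-\rho^2/4\le-r^{-3}$. Grouping the terms of $H$ by segments gives, for these $j$,

$$H(t_0+jv)=\sum_{i=1}^Kc_iz_i^j+O(r^3n^{-1/2}),\qquad |z_i|=1,\quad \sum_ic_i=H(t_0).$$

Turán's first main theorem [14] states that, for $|z_i|\ge1$,

$$\max_{a<j\le a+K}\Big|\sum_{i=1}^Kc_iz_i^j\Big|\ge\Big(\frac K{2e(a+K)}\Big)^K\Big|\sum_{i=1}^Kc_i\Big|.$$

This proves (A.1).

For the last assertion, apply the three bounds to $h'(x)=h(x)\chi_x(n_1,0)$, whose distance from $\mathscr B$ is $\sqrt2\|\check h\|_\Omega$. □

Let $d$ be the graph distance on $\Lambda$ for the steps $\pm e_\pm$ and $\pm s$. A ball of radius $R$ has at most $(2R+1)^3$ points.

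LEMMA A.3. *There is a constant $K$ such that w.h.p. every $d$-ball of radius $N^{\eta/10}$ contains at most $K$ points of $Z_0$.*

*Proof.* Put $l=\lceil2/\eta\rceil$ and $K=20+10l$. At most 20 points satisfy $2x\in\{0,\pm s,\pm2s\}$. From any $K+1$ points we can therefore greedily select $x_1,\dots,x_l$ such that the $6l$ points $\pm(x_i+js)$, $|j|\le1$, are distinct.

Fix such a selection and consider the real-linear map $u\mapsto(U(x_i+js))_{i,j}\in\mathbb C^{3l}$. Its adjoint sends $z$ to $\check h|_\Omega$, where $h$ takes the values of $z$ at the points $x_i+js$ and their conjugates at the opposite points. By Lemma A.2 with $r=\lceil L\rceil$, its least singular value is at least $L^{-C}$.

A theorem of Rudelson and Vershynin [13, Theorem 1.1] states that if independent real variables have densities at most $D$, then every orthogonal projection of their vector onto a $k$-dimensional subspace has density at most $(CD)^k$. So our $3l$ Fourier values have joint density at most $L^C$.

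For half-integer $x$,

$$S(s+x)=2\big|U(x+s)+\tfrac{1-\mathbf i}2U(x)\big|^2+|U(x)|^2,$$

while $S(s-x)$ depends only on $U(x)$ and $U(x-s)$. Given these two values, the condition $|S(s+x)-S(s-x)|<\delta$ confines $U(x+s)$ to a set of area at most $\pi\delta$. The condition $|U(x)|<\delta$ defines a smaller area. For the half-integer $x_i$, the frequencies $s\pm x_i$ are distinct, so they are deleted independently, each with probability at most $\delta$.

Hence the probability that all $x_i$ lie in $Z_0$ and $\max|U|\le L$ is at most $L^C\delta^l$. There are at most $CN^{1+3\eta l/10}$ selections contained in a ball. The union bound gives $L^CN^{1-7\eta l/10}\to0$. □

*Proof of Theorem 3.1.* We work on the events of Lemmas A.1 and A.3. The rest of the argument is deterministic.

*Step 1: removing short pieces of orbits.* Put $A=2K+90$ and $r_i=\lceil L\rceil^{A^i}$. Join two points of $Z_0$ when their distance is at most $r_{K+2}$. By Lemma A.3, each resulting cluster $Y$ has at most $K$ points.

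For $z\in Z_0$, let $\ell(z)$ be the least $j\ge1$ with $z+js\in Z_0$. For each cluster choose $i\in\{0,\dots,K\}$ such that no $z\in Y$ has $r_i<\ell(z)\le r_{i+1}$. Write $r=r_i$ and $R=r^A$; these numbers depend on $Y$. Define

$$Z_Y=Y\cup\{z+js:z\in Y,\ 0<j<\ell(z)\le r\},\qquad V_Y=\{x:d(x,Y)\le3R\},$$

and let $Z=\bigcup_YZ_Y$. The sets $V_Y$ are disjoint, so $V_Y\cap Z=Z_Y$. A run of more than $r$ consecutive points of an $s$-orbit that lies in $V_Y$ and avoids $Z_0$ also avoids $Z$. We need two facts.

(i) *If $y\notin Z$ and $d(y,Y)\le R$, then for one choice of sign the points $y\pm js$, $0\le j\le R/2$, avoid $Z$.* Otherwise $y$ lies strictly between $z$ and $z+\ell(z)s$ for some $z\in Y$ with $\ell(z)\le R$. Then $\ell(z)\le r$, and so $y\in Z$.

(ii) *Within $K$ grid steps of each $z\in Y$ there is a point $z^*$ such that the points $z^*+js$, $|j|\le R$, avoid $Z$.* To see this, suppose that $ie_+=js$ and $i'e_-=j's$ in $\Lambda$, with $1\le i,i'\le K$ and $|j|,|j'|\le2R$. Then $ij'e_+=i'je_-$. The coefficients are $o(n)$, so this equality holds in $\mathbb R^2$. It forces $j=j'=0$, which is impossible. Hence one of the vectors $e_\pm$, say $e$, satisfies no such relation. The $K+1$ runs $\{z+ie+js:|j|\le R\}$, $0\le i\le K$, are then disjoint subsets of $V_Y$, and one of them misses $Y$.

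*Step 2: the multiplier.* Put $\phi=W/U$ outside $Z$. For $y\in Z$ put $\phi(y)=\phi(z^*)$, where $z$ is the first point of $Z_0$ among $y,y-s,y-2s,\dots$. Then $\phi$ is linear in $W$, $|\phi|\le\delta^{-1}\|W\|$, and $h=W-\phi U$ is supported in $Z$.

Let $\mathscr R_Y^2$ and $D_Y^2$ be the parts of $\mathscr R(W)^2$ and $\|\nabla\phi\|^2$ contributed by pairs of points in $V_Y$. We claim that for $z\in Y$ and $d(y,z)\le r^9$,

$$|\phi(y)-\phi(z^*)|\le\Theta_Y:=C\big(r^9R^{-1/2}D_Y+R^{1/2}\mathscr R_Y\big).\tag{A.2}$$

A value of $\phi$ on $Z_Y$ is copied from a point outside $Z$ at distance at most $r+K$. It therefore suffices to treat $y\notin Z$ with $d(y,z)\le2r^9$.

There is $j$ with $|j|\le2r^9$ such that $y'=z^*+js$ is joined to $y$ by a path of at most $3r^9$ grid steps. With the sign from (i), and for $0\le i\le R/2$, follow the route

$$y\ \longrightarrow\ y\pm is\ \longrightarrow\ y'\pm is\ \longrightarrow\ z^*.$$

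The first and last legs run along $s$-orbits outside $Z$. By the Cauchy–Schwarz inequality, $\phi$ changes by at most $R^{1/2}\mathscr R_Y$ on each. The middle leg is a translate of the grid path. As $i$ varies, the translates of any one edge are distinct, because $s$ is admissible. So the average over $i$ of the absolute change on the middle leg is at most $3r^9(R/2)^{-1/2}D_Y$. This proves (A.2).

*Step 3: the values on $Z$.* Let $Q$ be the operator of Lemma A.2 for the scale $r$, and let $h_Y=h\mathbf 1_{Z_Y}$. The function $Qh_Y$ is supported on the points within $r^8$ grid steps of $Z_Y$, and there are at most $Cr^{17}$ of them. For such a point $x$, choose $z\in Y$ with $d(x,z)\le r^8+r$. Then

$$Qh_Y(x)=Qh(x)=QW(x)-\phi(z^*)\,QU(x)-Q\big((\phi-\phi(z^*))U\big)(x).$$

The first two terms are together at most $N^{-20}\|W\|$ in modulus. The kernel of $Q$ has $\ell^2$ norm at most one, so (A.2) bounds the last term by $Cr^8L\Theta_Y$. Since $Z_Y$ is covered by $K$ $r$-segments, Lemma A.2 yields

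$$\|h_Y\|\le r^{K+28}\Theta_Y+N^{-19}\|W\|.$$

*Step 4: absorption.* At most $Cr$ pairs $\{x,x+s\}$ meet $Z_Y$. By (A.2), each contributes at most $4\Theta_Y^2$ to $\|\nabla_s\phi\|^2$. The pairs that avoid $Z$ are counted in $\mathscr R(W)^2$. Our choice of $A$ gives $r^{2K+56}\,r^{18}/R=r^{-16}\le L^{-16}$. Summing over the disjoint sets $V_Y$, we obtain

$$\|h\|^2+\|\nabla_s\phi\|^2\le CL^{-16}\|\nabla\phi\|^2+L^C\mathscr R(W)^2+N^{-36}\|W\|^2.\tag{A.3}$$

On the other hand, $\operatorname{dist}(\phi U,\mathscr B)\le\|h\|$. So (3.3) and Lemma A.1 give

$$\|\nabla\phi\|^2\le CE(\phi)\le CL^{14}\big(\|h\|^2+\|\nabla_s\phi\|^2\big).\tag{A.4}$$

By (A.4), the first term on the right of (A.3) can be absorbed into the left side. A second use of (A.4) bounds $E(\phi)$, and (3.5) follows. □

## REFERENCES

[1] B. Alexeev, A. S. Bandeira, M. Fickus, and D. G. Mixon, *Phase retrieval with polarization*, SIAM J. Imaging Sci., 7 (2014).

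[2] A. S. Bandeira, Y. Chen, and D. G. Mixon, *Phase retrieval from power spectra of masked signals*, Inf. Inference, 3 (2014).

[3] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, *Matrix chaos inequalities and chaos of combinatorial type*, arXiv:2412.18468.

[4] A. Barnett, C. L. Epstein, L. Greengard, and J. Magland, *Geometry of the phase retrieval problem*, Inverse Probl., 36 (2020).

[5] R. Beinert, *One-dimensional phase retrieval with additional interference intensity measurements*, Results Math., 72 (2017).

[6] J.-F. Cai, Z. Jin, T. Wu, and R. Xia, *Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns*, arXiv:2609.30825.

[7] E. J. Candès, Y. C. Eldar, T. Strohmer, and V. Voroninski, *Phase retrieval via matrix completion*, SIAM J. Imaging Sci., 6 (2013).

[8] H. Chang, Y. Lou, Y. Duan, and S. Marchesini, *Total variation-based phase retrieval for Poisson noise removal*, SIAM J. Imaging Sci., 11 (2018).

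[9] H. Chang, Y. Lou, M. K. Ng, and T. Zeng, *Phase retrieval from incomplete magnitude information via total variation regularization*, SIAM J. Sci. Comput., 38 (2016).

[10] G. Huang and S. Li, *PhaseLift for coded diffraction patterns: optimal sampling rate*, arXiv:2608.02450.

[11] K. Jaganathan, Y. C. Eldar, and B. Hassibi, *Phase retrieval with masks using convex optimization*, Proc. IEEE Int. Symp. Inform. Theory, 2015.

[12] O. Raz, N. Dudovich, and B. Nadler, *Vectorial phase retrieval of 1-D signals*, IEEE Trans. Signal Process., 61 (2013).

[13] M. Rudelson and R. Vershynin, *Small ball probabilities for linear images of high-dimensional distributions*, Int. Math. Res. Not., (2015).

[14] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, New York, 1984.

[15] N. Yismaw, V. Saragadam, A. C. Sankaranarayanan, and M. S. Asif, *Provable and robust wavefront sensing via self-reference interferometry*, arXiv:2604.03564.
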